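\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{Optimal Second-Order Complexity of Stochastic Trust-Region SQP\\
without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to find a second-order stationary point of an equality-constrained problem from a nearly feasible start. Both the objective and the constraints may be expectations, and no constraint qualification is assumed. For samples with mean-square Lipschitz Hessians, bringing the KKT residual and the negative curvature of the reduced Lagrangian Hessian below $\eps$ takes $\tT(\eps^{-3})$ samples if the constraints are deterministic, however degenerate they are. If the constraints are sampled, it takes $\tT(\Lambda^2\eps^{-3})$ samples, where $\Lambda=\min\{\kappa,1/\eps\}$ and $1/\kappa$ is the smallest singular value of the Jacobian near the feasible set. When the sample Hessians have only bounded second moments, these bounds become $\tT(\eps^{-5})$ and $\tT(\Lambda^4\eps^{-5})$. Degeneracy costs nothing in backward error: $\tO(\eps^{-3})$ smooth samples yield an exact strict local minimizer of an $O(\eps)$-perturbed problem. The upper bounds are attained by a trust-region sequential quadratic programming method with multilevel random models. It needs no merit parameter update and no second-order correction, and its sample size is only logarithmic in the numbers of variables and constraints. The lower bounds hold for all randomized algorithms.
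\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\; f(x)=f^e(x)+\E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=c^e(x)+\E[C(x;\xi)]=0,
\end{equation}
where $c$ has $m$ components. The parts $f^e$ and $c^e$ can be evaluated exactly, while the expectations are accessible only through samples. Deterministic constraints correspond to $C\equiv0$. Sampled constraints arise from moment conditions, fairness requirements, and averaged residuals of differential equations. In such models there is often no reason for the Jacobian $G=\nabla c$ to be well conditioned, or even to have full rank.

\citet{Fang2024} gave the first stochastic sequential quadratic programming (SQP) method with a second-order guarantee. They measure progress by $\max\{\|\nabla\cL\|,\tau^+\}$, the larger of the KKT residual and the negative curvature of the reduced Lagrangian Hessian. Their constraints are deterministic, and they assume that $G$ has uniformly full rank along the iterates and that a merit parameter eventually stops changing. The rank condition is used throughout, since the multiplier, the normal step, and the second-order correction all invert $GG^T$. For a method of this type, \citet{Fang2025} bound the cost of accuracy $\eps$ by $O(\eps^{-9})$ samples. This leaves two basic questions. How many samples does constrained second-order stationarity require, and how much of that cost is due to the constraints?

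We answer both. Let $\sigma_c\in[0,1]$ be the size of the sampled part of the constraints, and let $\kappa\in[1,\infty]$ bound $1/\sigma_{\min}(G)$ near the feasible set. Let the sample Hessians be H\"older continuous in mean square with exponent $\nu\in[0,1]$, where $\nu=0$ asks only for bounded second moments. With the other problem constants fixed, Theorems \ref{thm:kkt} and \ref{thm:lower} show that the worst-case number of samples needed to reach $\max\{\|\nabla\cL\|,\tau^+\}\le\eps$ is
\begin{equation}\label{law}
\tT\left(\frac1\eps\Big(\frac{1+\Lambda\sigma_c}{\eps}\Big)^{4-2\nu}\right),\qquad \Lambda=\min\Big\{\kappa,\frac1\eps\Big\}.
\end{equation}
If the multiplier is normalized as in the Fritz John conditions, $\Lambda$ disappears (Theorem \ref{thm:fj}). Table \ref{tab} lists the main cases.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Second-order criterion & Constraints & $\nu=1$ & $\nu=0$\\
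\midrule
KKT & deterministic, no qualification & $\eps^{-3}$ & $\eps^{-5}$\\
KKT & sampled, $\kappa\le1/\eps$ & $\kappa^2\eps^{-3}$ & $\kappa^4\eps^{-5}$\\
KKT & sampled, no qualification & $\eps^{-5}$ & $\eps^{-9}$\\
Fritz John & sampled, no qualification & $\eps^{-3}$ & $\eps^{-5}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity. Each entry is both an upper and a lower bound, up to logarithms.}\label{tab}
\end{table}

The difficulty is that, without a rank condition, the multiplier is not a stable function of $x$. A short step or a new estimate of $c$ can change it completely, which makes earlier estimates of the Lagrangian Hessian useless. Our method has three features that deal with this.

\begin{enumerate}[label=\textbf{(\alph*)},wide]
\item The SQP model is treated as the Taylor polynomial of the Lagrangian in the primal and dual variables together. It is estimated by a telescoping sum over anchor points at dyadic distances. The accuracy conditions involve only vectors and matrices, so the tensor of all $m$ constraint Hessians is never estimated.

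\item The model contains a convex penalty on the distance to each anchor, in the multiplier as well as in $x$, although the multiplier is maximized over. Moving an anchor releases its penalty. The amount released exceeds the effect of re-estimating the model and the multiplier, and so it bounds the total sampling effort at all scales.

\item The trust region also restricts the multiplier. The error of the linearized constraints then enters the model only at third order. Hence there is no Maratos effect to correct, and every step is accepted.
\end{enumerate}

Our oracle is stronger than that of \citet{Fang2024,Fang2025}, who allow biased estimates. We use unbiased samples, each evaluated at two points, and we assume that the smoothness and noise constants are known. We also start from a nearly feasible point, which Remark \ref{rem:start} discusses. The results are worst-case bounds, and we have not optimized the numerical constants.

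\subsection{Literature review}

Stochastic SQP methods with first-order guarantees go back to \citet{Berahas2021} and \citet{Na2023}, and \citet{Berahas2023} allow rank-deficient Jacobians. Besides the two papers above, the closest second-order work is that of \citet{Bollapragada2026}, who analyze a stochastic augmented Lagrangian method for expectation constraints. We know of no earlier matching bounds for second-order stationarity under degenerate constraints.

For deterministic problems, \citet{Andreani2017} show that approximate second-order KKT conditions are necessary for optimality without any qualification. Complexity bounds without qualifications appear in \citet{Cartis2019} and \citet{He2023}. The latter start from a nearly feasible point, use only Hessian-vector products, and need $\tO(\eps^{-11/2})$ inner iterations for the weaker curvature tolerance $\sqrt\eps$. With full Hessians, our results give the tight evaluation count $\tT(\eps^{-5})$ for curvature tolerance $\eps$.

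For unconstrained stochastic problems with gradient tolerance $\eps$ and curvature tolerance $\gamma$, \citet{Arjevani2020} prove the bounds $\tO(\eps^{-3}+\eps^{-2}\gamma^{-2}+\gamma^{-5})$ and $\Omega(\eps^{-3}+\gamma^{-5})$. \citet{ZhouGu2020} reduce the variance of Hessian estimates for smooth samples, and \citet{Chen2026} obtain matching bounds when full Hessians are available and samples can be reused. We claim no novelty for the unconstrained case of \eqref{law}.

Several of our tools are borrowed. Telescoping estimators come from multilevel Monte Carlo \citep{Giles2008} and from recursive and nested variance reduction \citep{Spider2018,Zhou2018}. Sums of quadratic penalties with moving centers appear in the variational principle of \citet{Borwein1987}, and \citet{AllenZhu2018} uses proximal terms in the search for local minima. Dual regularization is the idea behind stabilized SQP \citep{Wright1998}, and the decreasing objective target follows \citet{Cartis2014}. The hard functions in Appendix \ref{app} adapt the chains of \citet{Carmon2020} and \citet{Arjevani2020,Arjevani2023}. The new step is to anchor the multiplier at every scale and to pay for re-estimation with the released penalty (Lemma \ref{lem:refresh}).

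\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\sigma_{\min}(G)=\min_{\|\lambda\|=1}\|G^T\lambda\|$. For a vector-valued map $S$, $\nabla S$ is its Jacobian and $\|\nabla^2S\|=\max_{\|y\|=1}\|\nabla^2(y^TS)\|$. We put $\Phi=(f,c)$, $\Phi^e=(f^e,c^e)$, $S=(F,C)$, $\Phi^s=\E S$, and $A=\nabla\Phi$. A vector in $\R^{1+m}$ is written $y=(y^0,y^c)$, and $e_0=(1,0)$. Bars denote estimates. The notation $\tO$ hides absolute constants and powers of $\log(2(d+m)L/(p\eps))$, where $L$ is the smoothness constant and $p$ is the failure probability. One \emph{sample} is one independent draw of $\xi$, together with $S(\cdot;\xi)$ and its first two derivatives at two points chosen before the draw.

\subsection{Structure of the paper}

Section \ref{sec:2} defines the stationarity measures and the local model. Section \ref{sec:3} presents the method, and Section \ref{sec:4} proves the upper bounds. Section \ref{sec:5} proves the lower bounds, using a construction given in Appendix \ref{app}. Section \ref{sec:6} concludes.

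\section{Preliminaries}\label{sec:2}

\subsection{Second-order stationarity}

Let $\cL(x,\lambda)=f(x)+\lambda^Tc(x)$, so that $\nabla\cL=(\nabla f+G^T\lambda,\,c)$, and let
\[
\tau^+(x,\lambda)=\max\{-v^T\nabla_x^2\cL(x,\lambda)v:\ G(x)v=0,\ \|v\|\le1\}.
\]
We also use the homogeneous Lagrangian $\ell(z)=y^T\Phi(x)$, where $z=(x,y)$.

\begin{definition}\label{def}
We call $(x,\lambda)$ an \emph{$\eps$-KKT pair} if $\max\{\|\nabla\cL(x,\lambda)\|,\tau^+(x,\lambda)\}\le\eps$. We call $(x,y)$ an \emph{$\eps$-Fritz John pair} if $\|y\|=1$, $y^0>0$, and
\begin{equation}\label{fj}
\|c(x)\|\le\eps,\qquad \|A(x)^Ty\|\le\eps,\qquad \nabla_x^2\ell(x,y)+\frac{16}{\eps}A(x)^TA(x)\succeq-\eps I.
\end{equation}
\end{definition}

Both notions are of second order and refer to the true functions. The first is the criterion of \citet{Fang2024}. The second can be weak, as Fritz John conditions are for redundant constraints, but it always controls the backward error.

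\begin{proposition}\label{prop:back}
Let $(x,y)$ be an $\eps$-Fritz John pair. There is a quadratic map $\Pi$ with $\|\Pi(x)\|\le\eps$, $\|\nabla\Pi(x)\|\le\eps$, and $\|\nabla^2\Pi\|\le18\eps$ such that $x$ is a strict local minimizer of the problem with data $(\hat f,\hat c)=\Phi+\Pi$.
\end{proposition}

\begin{proof}
Write $A=A(x)$ and take $\Pi(u)=-(0,c(x))-yy^TA(u-x)+9\eps\|u-x\|^2y$. Then $\hat c(x)=0$, and the new Jacobian $\hat A=(I-yy^T)A$ satisfies $\hat A^Ty=0$. Since $y^0>0$, the point $x$ is a KKT point with multiplier $y^c/y^0$. Let $v$ be a unit vector with $\nabla\hat c(x)v=0$. Then $y^T\hat Av=0$ forces $\hat Av=0$, so $\|Av\|=|y^TAv|\le\eps$. By \eqref{fj}, $v^T\nabla_x^2\ell\,v\ge-17\eps$, and $\Pi$ adds $18\eps I$ to this Hessian. Thus the second-order sufficient conditions hold. They require no constraint qualification \citep[Theorem 12.6]{Nocedal2006}.
\end{proof}

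\subsection{The SQP model as a Taylor polynomial}

Let $\T_a$ denote second-order Taylor expansion in $z$ at $a=(a^x,a^y)$. Because $\ell$ is linear in $y$,
\begin{equation}\label{taylor}
\T_a\ell(z)=y^T\big[\Phi(a^x)+A(a^x)(x-a^x)\big]+\tfrac12(x-a^x)^T\nabla_x^2\ell(a)(x-a^x).
\end{equation}
This is the usual SQP information: linearized functions and one Lagrangian Hessian. All polynomials in our models are quadratic in $z$ with $\nabla^2_{yy}=0$. Such a polynomial is determined by five \emph{blocks} at any point: the value (order $0$), the gradients $\nabla_x$ and $\nabla_y$ (order $1$), and the matrices $\nabla^2_{xx}$ and $\nabla^2_{yx}$ (order $2$). Its $y$-gradient depends only on $x$. By \eqref{taylor}, $\nabla_y\T_a\ell$ does not depend on $a^y$ either.

\section{Trust-Region SQP with Multilevel Random Models}\label{sec:3}

Fix a tolerance $\eps\in(0,1]$ and a smoothness constant $L\ge1$. Let $J$ be the smallest positive integer with $2^J\ge6\cdot10^6L(J+1)/\eps$, and set
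\begin{equation}\label{par}
\begin{gathered}
r_j=2^{-j},\qquad \Delta=r_J,\qquad \mu=\frac\eps4,\qquad \omega=\frac{\mu}{500(J+1)},\qquad \eta=\frac{\omega}{100},\\
\mu_j=\mu-j\omega,\qquad \theta=\mu_{J+1}\Delta.
\end{gathered}
\end{equation}
Then $30L\Delta\le\eta$ and $\mu_j\ge\mu/2$ for $j\le J+1$. Also $J=O(\log(2L/\eps))$ and $1/\Delta=O(LJ/\eps)$.

\subsection{Random models}

Split $\ell=\ell^e+\ell^s$ according to $\Phi=\Phi^e+\Phi^s$. The method keeps primal-dual \emph{anchors} $a_0,\dots,a_J$, with $a_j$ at distance $O(r_j)$ from the iterate. They define the increments
\[
q_0=\T_{a_0}\ell^s,\qquad q_j=\T_{a_j}\ell^s-\T_{a_{j-1}}\ell^s\quad(1\le j\le J),
\]
whose sum is $\T_{a_J}\ell^s$. For each level the method stores an estimate $\bar q_j$. An estimated block of order $k$ of $q_j$ at $a_j$ is \emph{accurate} if its error is at most $\frac\eta2r_j^{2-k}$. If all five blocks are accurate, the error $\delta_j=\bar q_j-q_j$ satisfies
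\begin{equation}\label{acc}
|\delta_j(a_j)|\le\eta r_j^2,\qquad\|\nabla\delta_j(a_j)\|\le\eta r_j,\qquad\|\nabla^2\delta_j\|\le\eta.
\end{equation}
Lemma \ref{lem:cost} gives estimators that achieve this. Given a target $t$ for the objective, the random model is
\begin{equation}\label{W}
W(z)=\T_{a_J}\ell^e(z)+\sum_{j=0}^J\bar q_j(z)-ty^0-\frac\mu2\|y\|^2+\frac\omega2\sum_{j=0}^J\|z-a_j\|^2.
\end{equation}
It is quadratic, with $\nabla^2_{yy}W=-\mu_{J+1}I$. The method keeps $\nabla_yW(z)=0$, so that $y$ maximizes $W(x,\cdot)$. The value $W(z)$ then approximates the merit function $\|\Phi(x)-te_0\|^2/(2\mu)$.

\subsection{Algorithm design}

The input includes a bound $D>0$ on the objective decrease to be attempted. An iteration has three steps, which Algorithm \ref{alg} summarizes.

\medskip\noindent\textbf{Step 1: Trust-region step.} Replace $z$ by a global solution of
\begin{equation}\label{sub}
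\min_z\ W(z)\qquad\text{s.t.}\qquad\nabla_yW(z)=0,\quad\|z-a_J\|\le\Delta.
\end{equation}
The equation $\nabla_yW=0$ is a linearization of $\Phi(x)=te_0$, relaxed by the multiplier. The current iterate is always feasible for \eqref{sub}. In an orthonormal basis of this affine set, \eqref{sub} is a standard trust-region subproblem in $d$ variables.

\medskip\noindent\textbf{Step 2: Termination or target update.} This step is taken only if $\|z-a_J\|<\Delta$. If $\|y\|\ge1$ and $y^0>0$, return $(x,y/\|y\|)$. Otherwise decrease $t$ by $\theta$ and increase $y^0$ by $\Delta$. If the target has now fallen by at least $D$ in total, return $x$.

\medskip\noindent\textbf{Step 3: Model update.} While $\|z-a_j\|\ge r_j$ for some $j$, take the smallest such $j$ and \emph{refresh} level $j$ as follows, keeping $x$ fixed.
\begin{enumerate}[label=(R\arabic*)]
\item Estimate the block $\nabla_y$ of the new increment. By \eqref{taylor}, it does not depend on the new multiplier. It equals $v=\Phi^s(x)$ if $j=0$, and otherwise
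\[
v=\Phi^s(x)-\Phi^s(a_{j-1}^x)-\nabla\Phi^s(a_{j-1}^x)(x-a_{j-1}^x).
\]
With the estimate $\bar v$, form $\bar\Phi=\Phi^e(x)+\sum_{i<j}\nabla_y\bar q_i(z)+\bar v$.
\item Set $y\leftarrow\big(\bar\Phi-te_0-\omega\sum_{i<j}a_i^y\big)/\mu_j$. Then set $a_i\leftarrow(x,y)$ for all $i\ge j$.
\item With new samples, estimate the other four blocks of $q_j$ at $a_j$. Together with $\bar v$ they define $\bar q_j$. For $i>j$ set $\bar q_i=0$, which is exact.
\end{enumerate}

\begin{algorithm}[t]
\caption{Trust-region SQP with multilevel random models}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\eps$, $D$, failure probability $p$, and the constants $L,\sigma,\nu$ of Section \ref{sec:4}.
\State Set $x=x_0$ and refresh level $0$, putting $t=t_0=\bar\Phi^0$ between (R1) and (R2).
\Loop
\State Replace $z=(x,y)$ by a solution of \eqref{sub}. \Comment{Step 1}
\If{$\|z-a_J\|<\Delta$} \Comment{Step 2}
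\State If $\|y\|\ge1$ and $y^0>0$, \Return $(x,y/\|y\|)$.
\State Set $t\leftarrow t-\theta$ and $y^0\leftarrow y^0+\Delta$. If $t\le t_0-D$, \Return $x$.
\EndIf
\State While $\|z-a_j\|\ge r_j$ for some $j$, refresh the smallest such level. \Comment{Step 3}
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:4}

Our assumptions concern only the problem data.

\begin{assumption}\label{ass:1}
The map $\Phi$ is twice continuously differentiable, $\|\nabla^2\Phi(x)\|\le L$ for all $x$, and $\nabla^2\Phi$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:2}
The random map $S$ is \emph{$(\sigma,\nu)$-regular} for some $\nu\in[0,1]$. By this we mean that $S(\cdot;\xi)$ is twice continuously differentiable, that expectation commutes with these derivatives, that $\nabla^2\E S$ is $\sigma$-Lipschitz, and that for all $x\ne x'$,
\begin{gather*}
\E\|S(x;\xi)-\E S(x;\xi)\|^2\le\sigma^2,\qquad\E\|\nabla S(x;\xi)-\E\nabla S(x;\xi)\|^2\le\sigma^2,\\
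\E\|\nabla^2S(x;\xi)\|^2\le\sigma^2,\qquad\E\|\nabla^2S(x;\xi)-\nabla^2S(x';\xi)\|^2\le\sigma^2\|x-x'\|^{2\nu}.
\end{gather*}
\end{assumption}

For $\nu=0$, the last inequality follows from the third after doubling $\sigma$.

\subsection{Fundamental lemmas}

The first lemma is the median-of-means estimator in a normed space \citep[see][]{Hsu2016}. It covers vectors and scalars as special cases.

\begin{lemma}\label{lem:mom}
Let $X$ be a random matrix with at most $n$ rows and columns and $\E\|X-\E X\|^2\le s^2$. For $\tau>0$ and $p'\in(0,1/2)$, one can estimate $\E X$ within $\tau$, with probability at least $1-p'$, from $O((1+s^2/\tau^2)\log(2n)\log(1/p'))$ independent copies of $X$.
\end{lemma}

\begin{proof}
For fixed matrices $B_i$ and independent random signs $\varepsilon_i$, \citet[Theorem 1.5]{Tropp2012} gives
\[
P\Big(\big\|\textstyle\sum_i\varepsilon_iB_i\big\|\ge u\Big)\le2n\exp\Big(-u^2\big/\big(2\textstyle\sum_i\|B_i\|^2\big)\Big).
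\]
By integration and symmetrization, an average of $b$ copies has mean-square error $O(s^2\log(2n)/b)$. Choose $b$ so that it is within $\tau/3$ of $\E X$ with probability at least $3/4$, and form $O(\log(1/p'))$ independent averages. By Hoeffding's inequality, with probability at least $1-p'$ more than half of them are within $\tau/3$ of $\E X$. On this event some average is within $2\tau/3$ of more than half of the averages, and any such average is within $\tau$ of $\E X$.
\end{proof}

Next we bound the cost of one refresh. Put $n=d+m+1$.

\begin{lemma}\label{lem:cost}
Let Assumption \ref{ass:2} hold with $\sigma\ge\eps$. Suppose that $\|a_j^y\|\le4$ and, if $j\ge1$, that $\|a_{j-1}^y\|\le4$ and $\|a_j-a_{j-1}\|\le3r_j$. Then each block of $q_j$ at $a_j$ can be estimated accurately, with probability at least $1-p'$, from
\[
O\big(r_j^2\,(\sigma/\eta)^{4-2\nu}\log(2n)\log(1/p')\big)\ \text{ samples}.
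\]
\end{lemma}

\begin{proof}
Let $\ell_\xi(z)=y^TS(x;\xi)$. The nonzero blocks of its Hessian are $\nabla_x^2(y^TS)$, $\nabla S$, and $\nabla S^T$. Hence, if $\|y\|,\|y'\|\le4$ and $\|z-z'\|\le3r_j$, Minkowski's inequality gives
\begin{equation}\label{hold}
\big(\E\|\nabla^2\ell_\xi(z)-\nabla^2\ell_\xi(z')\|^2\big)^{1/2}\le4\sigma\|x-x'\|^\nu+\sigma\|y-y'\|+\sigma\|x-x'\|\le18\sigma r_j^\nu.
\end{equation}
For $j\ge1$, one sample yields the unbiased estimate $\T_{a_j}\ell_\xi-\T_{a_{j-1}}\ell_\xi$ of $q_j$. Its blocks at $a_j$ are Taylor remainders of $\ell_\xi$ and its derivatives along the segment from $a_{j-1}$ to $a_j$. By \eqref{hold}, a block of order $k$ has root-mean-square norm at most $81\sigma r_j^{2-k+\nu}$. The same calculation for $\ell^s$, with exponent $1$ in place of $\nu$, bounds the norm of its mean by $81\sigma r_j^{3-k}$. For $j=0$, each block of $\T_{a_0}\ell_\xi$ deviates from its mean by at most $8\sigma$ in root mean square.

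If $162\sigma r_j\le\eta$, then $j\ge1$ because $\sigma\ge\eps$, and the estimate $0$ is accurate. No sample is drawn in this case. Otherwise we apply Lemma \ref{lem:mom} with $s/\tau=324\sigma r_j^\nu/\eta>1$. The claim follows because $r_j^{2\nu}\le r_j^2(162\sigma/\eta)^{2-2\nu}$.
\end{proof}

The remaining lemmas are deterministic, and Assumption \ref{ass:1} is in force. Define the contribution of levels $j$ and finer by
\[
\cE_j(z)=(\T_{a_J}\ell-\ell)(z)+\sum_{i=j}^J\Big(\delta_i(z)+\frac\omega2\|z-a_i\|^2\Big).
\]
Since the $q_i$ telescope,
\begin{equation}\label{decomp}
W(z)=y^T(\Phi(x)-te_0)-\frac\mu2\|y\|^2+\cE_0(z).
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose that $\|y\|\le4$ and that, for every level $i$, \eqref{acc} holds, $\|a_i^y\|\le4$, and $\|z-a_i\|\le3r_i$. Then for every $j$,
\[
\frac\omega2\|z-a_j\|^2-13\eta r_j^2\le\cE_j(z)\le7\omega r_j^2,\qquad\|\nabla\cE_j(z)\|\le7\omega r_j,\qquad\|\nabla^2\cE_j(z)\|\le\frac{\mu}{250}.
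\]
\end{lemma}

\begin{proof}
As in \eqref{hold}, $\nabla^2\ell$ is $6L$-Lipschitz on $\{\|y\|\le4\}$. Since $\|z-a_J\|\le3\Delta$ and $30L\Delta\le\eta$, the value, gradient, and Hessian of $\T_{a_J}\ell-\ell$ at $z$ are bounded by $\eta\Delta^2$, $\eta\Delta$, and $\eta$. By \eqref{acc}, those of $\delta_i$ are bounded by $8.5\eta r_i^2$, $4\eta r_i$, and $\eta$. The $i$th penalty is nonnegative, and its three bounds are $4.5\omega r_i^2$, $3\omega r_i$, and $\omega$. Now sum, using $\sum_{i\ge j}r_i^2\le\frac43r_j^2$, $\sum_{i\ge j}r_i\le2r_j$, $\eta=\omega/100$, and $2(J+1)\omega=\mu/250$.
\end{proof}

We call the state of the algorithm \emph{valid} if \eqref{acc} holds at every level and
\begin{equation}\label{valid}
\nabla_yW(z)=0,\qquad\|y\|\le3,\qquad\|a_i^y\|\le3\ \text{ and }\ \|z-a_i\|\le3r_i\ \text{ for all }i.
\end{equation}
The next lemma is the main estimate. A refresh changes both the model and the multiplier, and yet the model value decreases in proportion to the cost in Lemma \ref{lem:cost}. Primes denote quantities after the refresh.

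\begin{lemma}\label{lem:refresh}
Suppose that Step 3 refreshes level $j$ from a valid state. If the estimate in \textup{(R1)} is accurate, then $\|z'-z\|\le r_j$. If the estimates in \textup{(R3)} are accurate as well, then
\[
\nabla_yW'(z')=0\qquad\text{and}\qquad W'(z')\le W(z)-\frac\omega4r_j^2.
\]
\end{lemma}

\begin{proof}
The function
\[
U=W-\cE_j=\ell-ty^0-\frac\mu2\|y\|^2+\sum_{i<j}\Big(\delta_i+\frac\omega2\|\cdot-a_i\|^2\Big)
\]
is unchanged by the refresh. For fixed $x$ it is quadratic in $y$ with Hessian $-\mu_jI$. Since $\nabla_yW(z)=0$, Lemma \ref{lem:tail} gives $\|\nabla_yU(z)\|\le7\omega r_j$.

Telescoping in (R1) shows that $\bar\Phi=\Phi(x)+\sum_{i<j}\nabla_y\delta_i(z)+\bar v-v$. Therefore the update (R2) is equivalent to
\begin{equation}\label{ynew}
\nabla_yU(z')+\bar v-v=0.
\end{equation}
It follows that
\[
\|y'-y\|=\frac{\|\nabla_yU(z)+\bar v-v\|}{\mu_j}\le\frac{16\omega r_j}{\mu}\le r_j.
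\]

After the refresh, $a_i'=z'$ for $i\ge j$ and $\delta_i'=0$ for $i>j$. Hence $\cE_j'(z')=\delta_j'(z')$ and $\nabla_y\cE_j'(z')=\bar v-v$. With \eqref{ynew}, this gives $\nabla_yW'(z')=0$. By strong concavity of $U(x,\cdot)$ and \eqref{acc},
\[
W'(z')\le U(z)+\frac{\|\nabla_yU(z)\|^2}{2\mu_j}+\eta r_j^2\le U(z)+\Big(\frac{49\omega^2}{\mu}+\eta\Big)r_j^2.
\]
Finally, $\|z-a_j\|\ge r_j$, so Lemma \ref{lem:tail} gives $U(z)\le W(z)-(\omega/2-13\eta)r_j^2$. The result follows from $49\omega^2/\mu+14\eta\le(0.098+0.14)\omega\le\omega/4$.
\end{proof}

A \emph{move} is a trust-region step, a target update, or a refresh in Step 3. We now show that the multiplier stays bounded, with no condition on the Jacobian.

\begin{lemma}\label{lem:inv}
Let $\|c(x_0)\|\le\eps/8$ and $0<D\le L$. As long as all estimates are accurate, the state is valid after the initialization and after every move, and $\|\Phi(x)-te_0\|\le3.1\mu$. Moreover, the levels $j_1,j_2,\dots$ refreshed in Step 3 satisfy
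\begin{equation}\label{budget}
\sum_kr_{j_k}^2\le B:=8(D+\eps)/\omega.
\end{equation}
\end{lemma}

\begin{proof}
The initialization gives $a_i=z$ for all $i$, $\nabla_yW(z)=\bar\Phi-t_0e_0-\mu y=0$, and $\|y\|\le(\eps/8+\eta)/\mu\le1$. We proceed by induction on the moves.

\emph{Effect of one move.} A trust-region step keeps $\nabla_yW(z)=0$ and does not increase $W(z)$. A target update adds $\theta y^0$ to the function $W$ and adds $\Delta=\theta/\mu_{J+1}$ to $y^0$. It therefore keeps $\nabla_yW(z)=0$ and changes $W(z)$ by
\begin{equation}\label{target}
\theta(y^0+\Delta/2),
\end{equation}
where $y^0$ is the value before the update.

Each iteration starts with $\|z-a_i\|<r_i$ for all $i$. Steps 1 and 2 move $z$ by at most $3\Delta$ in total and leave it within $2\Delta$ of $a_J$. So they keep $\|z-a_i\|\le3r_i$. A refresh of level $j$ starts with $\|z-a_i\|<r_i$ for $i<j$, and Lemma \ref{lem:refresh} gives
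\begin{equation}\label{parent}
\|z'-a_i\|\le r_i+r_j\qquad(i<j).
\end{equation}
In all three cases $y$ changes by at most $1$. Thus $\|y\|\le4$ after the move, and Lemma \ref{lem:tail} applies to the new state. Since anchors are past or present iterates, validity follows once we show $\|y\|\le3$.

\emph{The multiplier.} By \eqref{decomp}, $\nabla_yW(z)=0$ means $\Phi(x)-te_0=\mu y-\nabla_y\cE_0(z)$. Substituting this into \eqref{decomp} and using Lemma \ref{lem:tail},
\begin{equation}\label{Wy}
\Big|W(z)-\frac\mu2\|y\|^2\Big|\le7\omega(1+\|y\|)\le0.07\mu.
\end{equation}
Only target updates can increase $W(z)$, and there are at most $D/\theta+1$ of them. Each is made with $\|y\|<1$ or with $y^0\le0$. By \eqref{target} and \eqref{Wy}, we have $W(z)\le0.57\mu+2\theta\le\mu$ after the initialization and after any update of the first kind. All updates of the second kind together add at most $(D+\theta)\Delta/2\le L\Delta\le\mu$. Hence $W(z)\le2\mu$, and \eqref{Wy} yields $\|y\|^2\le4.14$. This completes the induction. It also gives $\|\Phi(x)-te_0\|\le3\mu+7\omega\le3.1\mu$.

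\emph{The budget.} By \eqref{Wy}, $W(z)$ starts at or below $0.57\mu$ and never falls below $-0.07\mu$. By \eqref{target}, the target updates add at most $2(D+\theta)$ in total. Lemma \ref{lem:refresh} now gives
\[
\frac\omega4\sum_kr_{j_k}^2\le0.64\mu+2(D+\theta)\le2(D+\eps).\qedhere
\]
\end{proof}

\subsection{Fritz John pairs}

We run Algorithm \ref{alg} with the estimators of Lemma \ref{lem:cost} and $p'=p/(5K+10)$, where $K=B/\Delta^2$.

\begin{theorem}\label{thm:fj}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold with $\sigma\ge\eps$. Let $\|c(x_0)\|\le\eps/8$, $0<D\le L$, and $p\in(0,1)$. With probability at least $1-p$, Algorithm \ref{alg} stops after $\tO((1+D/\eps)(L/\eps)^2)$ iterations and refreshes, uses
\[
\tO\left(\Big(1+\frac D\eps\Big)\Big(\frac\sigma\eps\Big)^{4-2\nu}\right)\ \text{ samples},
\]
and returns either
\begin{enumerate}[label=\textup{(\roman*)}]
\item an $\eps$-Fritz John pair $(x,y)$ with $f(x)\le f(x_0)+\eps$, or
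\item a point $x$ with $\|c(x)\|\le\eps$ and $|f(x)-f(x_0)+D|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that all estimates so far are accurate. Then Lemma \ref{lem:cost} applies to the next one, conditionally on the past. In (R1) this holds because the block does not depend on the new multiplier and $\|z-a_{j-1}\|<2r_j$ when $j\ge1$. In (R3) it holds by \eqref{parent} and $\|y'\|\le4$. By \eqref{budget}, Step 3 completes at most $K$ refreshes before the first inaccurate estimate. That estimate, if there is one, is therefore among the first $5(K+2)$. A union bound shows that all estimates are accurate with probability at least $1-p$. We work on this event.

Every iteration returns, updates the target, or ends Step 1 with $\|z-a_J\|=r_J$ and triggers a refresh. So there are at most $K+D/\theta+2$ iterations. By Lemma \ref{lem:cost} and \eqref{budget}, the number of samples is $\tO((B+1)(\sigma/\eta)^{4-2\nu})$. Both counts have the stated order by \eqref{par}.

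At termination, Lemma \ref{lem:inv} gives $\|c(x)\|\le3.1\mu$ and $|f(x)-t|\le3.1\mu$. Also $|t_0-f(x_0)|\le\eta$. If the algorithm returns because $t\le t_0-D$, then $t>t_0-D-\theta$, and (ii) follows from $3.1\mu+\eta+\theta\le\eps$.

Otherwise $t\le t_0$ gives $f(x)\le f(x_0)+\eps$, and $z$ is an interior solution of \eqref{sub} with $\|y\|\ge1$ and $y^0>0$. The set $\{\nabla_yW=0\}$ is the graph of an affine function of $x$ with slope $\bar A/\mu_{J+1}$, where $\bar A=\nabla^2_{yx}W$. Local minimality of $W$ on this graph gives
\[
\nabla_xW(z)=0,\qquad\nabla^2_{xx}W+\bar A^T\bar A/\mu_{J+1}\succeq0.
\]
Write $A=A(x)$ and $\beta=\mu/250$. By \eqref{decomp} and Lemma \ref{lem:tail}, we have $\|A^Ty\|\le7\omega\le\eps$, $\nabla^2_{xx}W\preceq\nabla_x^2\ell(z)+\beta I$, and $\bar A^T\bar A\preceq2A^TA+2\beta^2I$. Since $\mu_{J+1}\ge\mu/2$,
\[
\nabla_x^2\ell(z)\succeq-\frac4\mu A^TA-\Big(\beta+\frac{4\beta^2}{\mu}\Big)I\succeq-\frac{16}\eps A^TA-\eps I.
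\]
The right side is negative definite and $\|y\|\ge1$, so these bounds survive the division of $y$ by $\|y\|$. This proves (i).
\end{proof}

If $D>f(x_0)-\inf f+\eps$, outcome (ii) is impossible. By Proposition \ref{prop:back}, the output is then a strict local minimizer of an $O(\eps)$-perturbed problem.

\begin{remark}\label{rem:start}
Without further assumptions, one cannot expect a local method to reach feasibility. Theorem \ref{thm:fj} still gives a first phase from any point $x_{\rm in}$. Take an estimate $\bar c$ of $c(x_{\rm in})$ with error at most $\eps/8$, where $\eps\le1/2$. Apply the theorem with $D=1$ to $\min\{\zeta:c(x)-\zeta\bar c=0\}$, starting from $(x_{\rm in},1)$. Outcome (ii) gives $\|c(x)\|\le(1+\|\bar c\|)\eps$. Outcome (i) gives $\|G^Ty^c\|\le\eps$ and $1-\|y^c\|\le y^0\le\eps+\|\bar c\|\|y^c\|$, and hence $\sigma_{\min}(G(x))\le2(1+\|\bar c\|)\eps$. So the first phase finds a nearly feasible point or a nearly singular Jacobian. A uniform rank condition excludes the second outcome for small $\eps$.
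\end{remark}

\subsection{KKT pairs}

We now turn to the unscaled criterion. Define
\[
\kappa=\max\Big\{1,\ \sup_{\|c(x)\|\le\eps}\frac1{\sigma_{\min}(G(x))}\Big\}\in[1,\infty],\qquad\Lambda=\min\Big\{\kappa,\frac1\eps\Big\}.
\]
The method below does not need to know $\kappa$.

\begin{theorem}\label{thm:kkt}
Let Assumption \ref{ass:1} hold. Let $F$ be $(\sigma_f,\nu)$-regular with $\sigma_f\ge1$, and let $C$ be $(\sigma_c,\nu)$-regular. Suppose that $\|c(x_0)\|\le\eps/4$ and $f(x_0)-\inf f\le L$. Then at most $1+\lceil\log_2\Lambda\rceil$ runs of Algorithm \ref{alg} produce, with probability at least $1-p$, an $\eps$-KKT pair using
\[
\tO\left(\frac L\eps\Big(\frac{\sigma_f+L\Lambda\sigma_c}{\eps}\Big)^{4-2\nu}\right)\ \text{ samples}
\]
and $\tO(L^5\Lambda^2\eps^{-3})$ iterations and evaluations of $\Phi^e$ and its derivatives.
\end{theorem}

\begin{proof}
For $i=0,1,\dots$, put $\Gamma=18L\,2^i$ and $\eps'=\eps/(130\Gamma)$. Consider the problem in $(x,w)\in\R^d\times\R^m$ with data
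\[
\tilde f(x,w)=\frac{f(x)+4L\|w\|^2}{\Gamma},\qquad\tilde c(x,w)=c(x)-\eps w.
\]
It satisfies Assumption \ref{ass:1} with the same $L$, and Assumption \ref{ass:2} with $\sigma'=\sigma_f/\Gamma+\sigma_c\ge\eps'$. Use Lemma \ref{lem:mom} to obtain an estimate $\bar c$ of $c(x_0)$ with error at most $\eps'/8$, and set $w_0=\bar c/\eps$. Then $\|\tilde c(x_0,w_0)\|\le\eps'/8$ and $\|w_0\|\le0.3$. Run Algorithm \ref{alg} from $(x_0,w_0)$ with tolerance $\eps'$ and $D=2L/\Gamma$. Stop at the first $i$ for which the returned multiplier has $y^0\ge1/2$. Give each estimate $\bar c$ and each run the failure probability $p/(2+2\lceil\log_2(1/\eps)\rceil)$, and suppose that none fails.

\emph{Each run returns a nearly feasible pair.} We have $\Gamma\tilde f(x_0,w_0)\le f(x_0)+0.36L$, while $\Gamma\tilde f\ge f(x_0)-L$ everywhere. Since $\Gamma\eps'\le1/130$, outcome (ii) is impossible. So the run returns an $\eps'$-Fritz John pair $((x,w),y)$ with $f(x)+4L\|w\|^2\le f(x_0)+L$. Consequently,
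\[
\|w\|^2\le\tfrac12,\qquad\|c(x)\|\le\eps\|w\|+\eps'\le\tfrac34\eps,\qquad\|\nabla f(x)\|^2\le2L(f(x)-\inf f)\le4L^2.
\]
In particular, $\|\nabla\tilde f(x,w)\|\le8L/\Gamma$.

\emph{The procedure stops once $2^i\ge\Lambda$.} The Jacobian $\tilde G=[\,G(x)\ \ {-\eps I}\,]$ satisfies $\sigma_{\min}(\tilde G)\ge\max\{1/\kappa,\eps\}=1/\Lambda$. Thus, by \eqref{fj},
\[
\|y^c\|\le\Lambda\|\tilde G^Ty^c\|\le\Lambda\Big(\eps'+\frac{8L}\Gamma\Big)\le\frac{9L\Lambda}{\Gamma}\le\frac12,
\]
which forces $y^0\ge1/2$.

\emph{The last run gives an $\eps$-KKT pair.} Put $\lambda=\Gamma y^c/y^0$. The $x$-component of the gradient condition in \eqref{fj} gives $\|\nabla_x\cL(x,\lambda)\|\le2\Gamma\eps'=\eps/65$. Hence $\|\nabla\cL(x,\lambda)\|\le\eps$. Let $v$ be a unit vector in $\ker G(x)$. Then $\nabla f(x)^Tv=\nabla_x\cL(x,\lambda)^Tv$, so the Jacobian of $(\tilde f,\tilde c)$ maps $(v,0)$ to a vector of norm at most $2\eps'$. The matrix inequality in \eqref{fj}, applied to $(v,0)$, gives
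\[
\frac{y^0}\Gamma\,v^T\nabla_x^2\cL(x,\lambda)v\ge-\eps'-\frac{16}{\eps'}(2\eps')^2=-65\eps'.
\]
Therefore $\tau^+(x,\lambda)\le130\Gamma\eps'=\eps$.

\emph{Cost.} Every run has $\Gamma\le36L\Lambda$, $D/\eps'=260L/\eps$, and $\sigma'/\eps'=130(\sigma_f+\Gamma\sigma_c)/\eps$. The exact part is evaluated once per refresh, and $\bar c$ costs $\tO((\sigma'/\eps')^2)$ samples. Theorem \ref{thm:fj} now gives both counts.
\end{proof}

For deterministic constraints, $\sigma_c=0$, and the sample bound does not involve the Jacobian at all.

\section{Lower Bounds}\label{sec:5}

In this section an algorithm may be randomized and adaptive, and it knows $\Phi^e$ completely. With each sample it learns $\xi$ and all derivatives of $S(\cdot;\xi)$ at its two query points. It may output any point.

We use the following unconstrained construction. Its cases $\nu=0$ and $\nu=1$ are versions, for randomized algorithms, of the stochastic and noiseless bounds of \citet{Arjevani2020}.

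\begin{lemma}\label{lem:hard}
There are absolute constants $\gamma_0,c_1>0$ with the following property. Let $0<\gamma\le\gamma_0$, $s\ge1$, and $\nu\in[0,1]$. There is a finite family of functions
\[
h(u)=\tfrac\gamma2\|u\|^2+\E[H(u;\xi)],
\]
in a dimension polynomial in $s/\gamma$, such that $H$ is $(s,\nu)$-regular, $h(0)=0$, and $h\ge-1$. For every algorithm that uses at most $c_1\gamma^{-1}(s/\gamma)^{4-2\nu}$ samples, there is a member of the family on which the output satisfies
\begin{equation}\label{easy}
\|\nabla h(u)\|<1\qquad\text{and}\qquad\nabla^2h(u)\succ-\gamma I
\end{equation}
with probability at most $1/4$. If $\nu=1$, then $H$ is deterministic.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,\eps_0,c_0>0$ with the following property. Let $0<\eps\le\eps_0$, $\nu,\sigma_c\in[0,1]$, and $1\le\Lambda\le1/\eps$. Consider any algorithm that uses at most
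\[
\frac{c_0}\eps\Big(\frac{1+\Lambda\sigma_c}\eps\Big)^{4-2\nu}\ \text{ samples}.
\]
There is a problem with $m=1$, $c(x_0)=0$, $\kappa\le\Lambda$, and dimension polynomial in $1/\eps$, satisfying the hypotheses of Theorem \ref{thm:kkt} with $L=L_0$ and $\sigma_f=1$, on which the algorithm returns an $\eps$-KKT pair with probability at most $1/4$. For $\sigma_c=0$, the same holds for $\eps$-Fritz John pairs.
\end{theorem}

\begin{proof}
Let $\gamma=131\eps$, $x=(\zeta,u)$ with $\zeta\in\R$, and $x_0=0$. We take $h$ from Lemma \ref{lem:hard} with $s=\max\{1,\Lambda\sigma_c\}\ge(1+\Lambda\sigma_c)/2$. In each case below, a sample of the problem is equivalent to a sample of $H$. So it suffices to show that a stationary pair satisfies \eqref{easy}.

\smallskip\noindent$\bullet$ \textbf{Case 1: $\Lambda\sigma_c<1$.} Take $f=h(u)$ and $c=\zeta$. An $\eps$-KKT pair has $\|\nabla h\|\le\eps$ and $\nabla^2h\succeq-\eps I$. An $\eps$-Fritz John pair has $|y^c|\le\eps$, so $y^0\ge1/2$ and $\|\nabla h\|\le2\eps$. The matrix inequality in \eqref{fj} then gives $\nabla^2h\succeq-130\eps I$.

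\smallskip\noindent$\bullet$ \textbf{Case 2: $\Lambda\sigma_c\ge1$.} Fix a smooth function $\varphi$ that is constant on $(-\infty,-4]$ and equals the identity on $[-3,\infty)$. Take
\[
f=\varphi(\zeta),\qquad c=\frac{\zeta-h(u)}\Lambda.
\]
The sampled part $-H/\Lambda$ is $(\sigma_c,\nu)$-regular, and $\sigma_{\min}(G)\ge1/\Lambda$ everywhere. The Hessian of $c$ has norm at most $(\gamma+s)/\Lambda\le2$ and Lipschitz constant at most $1$. So the hypotheses hold with an absolute constant $L_0$.

At an $\eps$-KKT pair, $\zeta\ge h(u)-\Lambda\eps\ge-2$, so $\varphi'(\zeta)=1$ and $\varphi''(\zeta)=0$. With $\beta=-\lambda/\Lambda$, we have $\nabla_x\cL=(1-\beta,\beta\nabla h)$. Hence $\beta\ge1/2$ and $\|\nabla h\|\le2\eps$. For a unit vector $v$, the vector $(\nabla h^Tv,v)$ lies in $\ker G$ and has squared norm at most $2$. Thus $\beta v^T\nabla^2h\,v\ge-2\eps$, and $\nabla^2h\succeq-4\eps I$.
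\end{proof}

Theorems \ref{thm:kkt} and \ref{thm:lower} together prove \eqref{law}. For $\nu=\sigma_c=1$ the hard problems are noiseless. They show that $\Omega(\Lambda^2\eps^{-3})$ exact evaluations are necessary, so the evaluation count in Theorem \ref{thm:kkt} is also optimal in $\Lambda$ and $\eps$, up to logarithms.

\section{Conclusion}\label{sec:6}

We determined the sample complexity of second-order stationarity under equality constraints without a constraint qualification. Deterministic constraints do not change its order. Sampled constraints amplify their noise by the factor $\min\{\kappa,1/\eps\}$, and this factor disappears when the error is measured backward. One trust-region SQP method attains all of these bounds by anchoring the iterate and the multiplier at every scale. We have not determined the logarithmic factors, and our analysis does not cover inequality constraints or biased random models.

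\appendix
\section{Proof of Lemma \ref{lem:hard}}\label{app}

Below, $O(\cdot)$ hides absolute constants, and derivatives are measured in operator norm. The integers $M$, $R\ge M$, and $n_0$, and the probability $\varrho\in(0,1]$, are chosen later.

\medskip\noindent\textbf{The chain.} Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Let $\chi(t)=(1-\vartheta(2|t|))^2$. Then $\chi(t)=0$ for $|t|\le1/4$, $\chi(t)=1$ for $|t|\ge3/8$, and $\chi'^2=O(\chi)$. Let
\[
\psi(t)=\exp\Big(2-\frac1{|t|-1/2}\Big)\ \text{ for }|t|>\tfrac12,\qquad\psi(t)=0\ \text{ otherwise}.
\]
The function $\psi$ is smooth with bounded derivatives, takes values in $[0,e^2]$, is convex on $[-1,1]$, and is at least $1$ for $|t|\ge1$. For $v\in\R^M$, with $v_0=1$, define
\[
P_i(v)=\psi(v_{i-1})(\cos v_i-1),\qquad P=\sum_{i=1}^MP_i,\qquad Q=\sum_{i=1}^M\vartheta\Big(\sum_{j\ge i}\chi(v_j)\Big)P_i.
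\]
For $\xi\sim\mathrm{Bernoulli}(\varrho)$, put $P(v;\xi)=P(v)+(\xi/\varrho-1)Q(v)$. Its mean is $P(v)$.

We have $P(0)=0$, $-15M\le P\le0$, and $\|\nabla P\|=O(\sqrt M)$. The terms with odd $i$ depend on disjoint pairs of coordinates, as do those with even $i$. So the second and third derivatives of $P$ are $O(1)$.

The summands of $Q$ have disjoint supports. Indeed, for $i\ge2$ we have $\chi(v_{i-1})=1$ on the support of $P_i$, which switches off all earlier summands. On the support of the $i$th summand, $\sum_{j\ge i}\chi(v_j)\le1$. The gradient of this sum is therefore $O(1)$, because $\chi'^2=O(\chi)$, and its higher derivatives are diagonal and bounded. Hence $Q$ and its first three derivatives are $O(1)$.

For $0\le i<M$, on the open set where $|v_j|<1/4$ for all $j>i$,
\begin{equation}\label{chain}
P(v;\xi)=P^{[i]}(v;\xi):=P\big((v_1,\dots,v_i,0,\dots,0);\xi\big)+\frac\xi\varrho P_{i+1}(v).
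\end{equation}
The function $P^{[i]}(\cdot;\xi)$ depends only on $v_1,\dots,v_{i+\xi}$. For $i\ge M$, put $P^{[i]}(v;\xi)=P(v;\xi)$.

\medskip\noindent\textbf{Hiding the coordinates.} The family is indexed by $\pi\in\{1,\dots,n_0\}^M$. For $u\in\R^{Mn_0}$ with entries $u_{i,l}$, put $v_i=u_{i,\pi_i}$ and
\[
\Xi(u)=\vartheta\Big(R^{-2}\sum_{i,l}\chi(2u_{i,l})\Big),\qquad\hat H(u;\xi)=\Xi(u)P(v;\xi),\qquad\hat h(u)=\frac{\|u\|^2}8+\Xi(u)P(v).
\]
On the support of $\Xi$ we have $\sum\chi(2u_{i,l})\le R^2$. Consequently, at most $R^2$ entries satisfy $|u_{i,l}|\ge1/4$ there, and the first three derivatives of $\Xi$ are $O(1/R)$. Since $R\ge M$, the bounds above for $P$ and $Q$ also hold for $\Xi P$ and $\Xi Q$.

We claim that if $u\notin\operatorname{supp}\Xi$ or $|v_M|<1$, then
\begin{equation}\label{dich}
\|\nabla\hat h(u)\|\ge\frac R{48}-O(\sqrt M)\qquad\text{or}\qquad\lambda_{\min}(\nabla^2\hat h(u))\le-\frac14.
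\end{equation}
If $\sum\chi(2u_{i,l})\ge R^2/2$, then at least $R^2/2$ entries exceed $1/8$ in modulus. So $\|u\|\ge R/12$, and the first alternative holds. Otherwise $\Xi=1$ near $u$, and thus $|v_M|<1$. Let $i$ be the first index with $|v_i|<1$. The second derivative of $\hat h$ in the coordinate $v_i$ is
\[
\tfrac14-\psi(v_{i-1})\cos v_i+\psi''(v_i)(\cos v_{i+1}-1)\le\tfrac14-\cos1\le-\tfrac14,
\]
where the third term is absent if $i=M$. This proves \eqref{dich}.

\medskip\noindent\textbf{Progress of an algorithm.} Let $N=\lfloor M/(8\varrho)\rfloor$ and $n_0=8(2N+1)R^2$, and draw $\pi$ uniformly. We may assume that the algorithm takes exactly $N$ samples of $\hat H$, and we treat its output as a query in round $N+1$. Put $i_k=\xi_1+\dots+\xi_k$, and condition on the $\xi_k$ and on the internal randomness of the algorithm.

Consider the auxiliary run in which round $k$ is answered with $\Xi\,P^{[i_{k-1}]}(\cdot;\xi_k)$. Its queries in round $k$ depend only on the $\pi_j$ with $j\le i_{k-1}$. Call such a query \emph{lucky} if it lies in $\operatorname{supp}\Xi$ and $|v_j|\ge1/4$ for some $j>i_{k-1}$. The remaining $\pi_j$ are uniform and independent of the query, so it is lucky with probability at most $R^2/n_0$. Hence, with probability at least $7/8$, none of the $2N+1$ queries is lucky. In that case \eqref{chain} shows, by induction on $k$, that the auxiliary and actual runs coincide.

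By Markov's inequality, $i_N<M$ with probability at least $7/8$. So with probability at least $3/4$, the output lies outside $\operatorname{supp}\Xi$ or has $|v_M|<1/4$, and it satisfies \eqref{dich}. This holds on average over $\pi$, and therefore for some fixed $\pi$.

\medskip\noindent\textbf{Scaling.} For a large absolute constant $C_0$, set
\[
b=\frac{C_0\gamma}s,\qquad\alpha=4\gamma b^2,\qquad\varrho=b^{2-2\nu},\qquad M=\Big\lfloor\frac1{15\alpha}\Big\rfloor,\qquad H(u;\xi)=\alpha\hat H(u/b;\xi).
\]
Choose $\gamma_0$ so that $b\le1$ and $M\ge1$. Then $h(u)=\alpha\hat h(u/b)$ has the stated form, with $h(0)=0$ and $h\ge-1$.

Since $\E(\xi/\varrho-1)^2\le b^{2\nu-2}$, the square roots of the first three moments in Assumption \ref{ass:2} are $O(\alpha b^{\nu-3})$. The square root of the fourth is
\[
O\big(\alpha b^{\nu-3}\min\{1,\|u-u'\|/b\}\big)=O\big(\alpha b^{-3}\|u-u'\|^\nu\big).
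\]
The Hessian of $\E H$ is $O(\alpha b^{-3})$-Lipschitz. As $\alpha b^{-3}=4s/C_0$, the map $H$ is $(s,\nu)$-regular when $C_0$ is large enough.

Take $R\ge M$, polynomial in $s/\gamma$, so large that the gradient bound in \eqref{dich} is at least $b/\alpha$. After scaling, \eqref{dich} says that $\|\nabla h\|\ge1$ or $\lambda_{\min}(\nabla^2h)\le-\gamma$, so \eqref{easy} fails. Finally,
\[
\frac M{8\varrho}\ge\frac{b^{2\nu-4}}{960\gamma}\ge\frac{1}{960C_0^4\,\gamma}\Big(\frac s\gamma\Big)^{4-2\nu},
\]
and $\varrho=1$ when $\nu=1$. \qed

\end{document}
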